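# The Quantum Memory Cost of Universal Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoeffding's universal test attains the relative entropy as its type II error exponent without knowing the alternative. We determine, up to absolute constants, how much quantum memory this takes for $d$-dimensional states. Copies arrive one at a time. The tester has unlimited classical memory and $k$ qubits that stay coherent throughout, and $k$ is fixed as the sample size grows. For the maximally mixed null, the only null for which Hoeffding's theorem has an exact quantum analog, $\Theta(d^2\ln(1/\eta))$ qubits are necessary and sufficient to attain a fraction $1-\eta\ge 1/2$ of the relative entropy against every alternative. Against a known alternative, no quantum memory is needed. For $k<d^2$ and a worst-case null, the best guarantee of the form $\gamma\|\rho-\sigma\|_1^2$ has $\gamma=\sqrt{k+1}/d$ up to powers of $\ln d$, in both the one-sample and two-sample problems. A dimension-free $\gamma$ is possible if and only if $k+1=\Omega(d^2)$. The converses are proved by continuing the likelihood of a measurement record to complex matrices.

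## 1 Introduction

In 1965, Hoeffding showed that a nominal distribution on a finite alphabet can be tested against an unknown alternative with the same type II error exponent as against a known one [1]. Grootveld, Yang, Chen, Gandikota and Pollack formulated the corresponding problem of quantum universal hypothesis testing (QUHT) and built tests from tomography [2]. Their exponents have the form $\gamma\|\rho-\sigma\|_1^2$. They obtain $\gamma=1/(86d^3)$ when the copies are measured independently, and a dimension-free $\gamma$ when all copies are measured jointly.

The case of unrestricted measurements is now well understood. Building on [4, 5, 6], Ferrezuelo-Oteo, Vazquez-Vilar and Koch identified the best unitarily invariant exponent [3]. In particular, one test can attain $D(\rho\|\sigma)$ for every $\sigma$ exactly when $\rho$ is maximally mixed.

An error exponent, however, describes the limit of infinitely many copies, and these optimal tests use a quantum register that grows with the sample. We ask what a device of fixed size can achieve.

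A device could measure blocks of $t$ copies and reset after each block. This model has been studied for tomography by Chen, Li and Liu [7] and by Pelecanos, Spilecki and Wright [8], where the factor $\sqrt t/d$ appears, and for certification in [9]. A device that never resets is more general, since its measurement can be entangled across the entire sample. Lower bounds for such devices were raised as an open problem in [7]. Memory lower bounds are known for the copy complexity of tasks such as observable estimation and stabilizer testing [10–13], but they do not address error exponents. Memory also appears in [14], for the different criterion of sequential regret.

This work proves converses for QUHT that hold for every device with $k$ persistent qubits. We evaluate the likelihood of a transcript at complex matrices in place of states. There it can be bounded from above block by block, at a cost of $O(k)$ per block. Subharmonicity then turns these upper bounds into lower bounds on the type II error. The use of subharmonicity to bound matrix products from below goes back to Herman [19].

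The matching tests are assembled from known components: the streaming Schur transform [15, 16], Keyl's measurement [4], and a Gaussian variant of the measurements in [17, 18]. The trace-distance results also cover the two-sample problem of [2], in which neither state is known.

## 2 Problem Setup

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\rho_*=I/d$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator norm, and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$. The symbol $\operatorname{tr}$ denotes the trace divided by the dimension. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Measurements with Finite Memory

A **$k$-qubit measurement** on $n$ copies uses a register $\mathcal M$ of dimension $2^k$, initially in a pure state. At each step it receives one copy, applies an instrument from $\mathcal M\otimes\mathcal H$ to $\mathcal M$, and records the outcome. The instrument may depend on $n$ and on all earlier outcomes. The list of outcomes is the **transcript**.

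Classical storage and the processing within a step are unrestricted. The case $k=0$ is that of adaptive independent measurements.

A decision rule accepts a set of transcripts. We may assume that all outcome sets are finite, because Carathéodory's theorem, applied one step at a time, achieves this without changing the acceptance operator. By recording more, we may also assume that each outcome has a single Kraus operator.

### 2.2 Quantum Universal Hypothesis Testing

Given a known state $\rho$ and $n$ copies of an unknown state $\sigma$, the hypotheses are
$$H_0:\sigma=\rho,\qquad H_1:\sigma\ne\rho .$$
Fix $\alpha\in(0,1)$. A **$k$-qubit test** is a sequence of $k$-qubit measurements and decision rules whose type I error is at most $\alpha$ for all large $n$. It may depend on $\rho$ but not on $\sigma$. If $\beta_n(\sigma)$ is its type II error, its exponent is
$$E(\sigma)=\liminf_{n\to\infty}-\tfrac1n\ln\beta_n(\sigma).$$

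We study two quantities.

- $k^*(d,\eta)$ is the least $k$ for which some $k$-qubit test of $\rho_*$ has $E(\sigma)\ge(1-\eta)D(\rho_*\|\sigma)$ for all $\sigma$.
- $\gamma_1(d,k)$ is the supremum of all $\gamma$ such that every $\rho$ has a $k$-qubit test with $E(\sigma)\ge\gamma\|\rho-\sigma\|_1^2$ for all $\sigma$.

### 2.3 Quantum Two-Sample Test

Here both states are unknown, and the tester draws $n$ copies of each in an order of its choice. The type I constraint applies whenever $\rho=\sigma$. We define $\gamma_2(d,k)$ like $\gamma_1(d,k)$, with a single test serving all pairs. A one-sample tester can prepare copies of $\rho$ within its steps, so $\gamma_2\le\gamma_1$.

## 3 Results

Put
$$\kappa=\frac{k+1}{d^2},$$
which is roughly the number of memory qubits per unknown parameter. Table 1 summarizes the results. No constant depends on $\alpha$, and all proofs are in the appendix.

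**Table 1.** QUHT with $k$ qubits of memory (1S: one-sample, 2S: two-sample).

| Setting | Memory | Best guaranteed exponent |
|---|---|---|
| 1S, null $\rho_*$ | $\kappa\ge C$ | $(1-e^{-\Theta(\kappa)})\,D(\rho_*\Vert\sigma)$ |
| 1S and 2S, worst-case null | $\kappa=\Theta(1)$ | $\Theta(1)\,\Vert\rho-\sigma\Vert_1^2$ |
| 1S and 2S, worst-case null | $\kappa\le1$ | $\sqrt\kappa\,\Vert\rho-\sigma\Vert_1^2$, up to powers of $\ln d$ |

### 3.1 Approaching Hoeffding's Exponent

If $\sigma$ is known, measuring each copy in its eigenbasis attains $D(\rho_*\|\sigma)$ with $k=0$. The memory in the following theorem is therefore entirely the price of universality.

**Theorem 1 (Memory for Hoeffding's Exponent).** For all $d\ge2$ and $0<\eta\le1/2$,
$$c\,d^2\ln(1/\eta)\ \le\ k^*(d,\eta)+1\ \le\ C\,d^2\ln(1/\eta).$$

In particular, no finite memory attains the relative entropy against every alternative, even for qubits. The lower bound is not caused by nearly singular states: its proof uses only alternatives with condition number at most $e^{4\pi}$.

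### 3.2 Between Independent and Entangled Measurements

**Theorem 2 (Converse).** Let $\kappa\le1$. If a $k$-qubit test of $\rho_*$ has $E(\sigma)\ge\gamma\|\rho_*-\sigma\|_1^2$ for all $\sigma$, then
$$\gamma\le C\min\left\{\sqrt\kappa\,(\ln d)^{3/2},\ \kappa^{1/5}\right\}.$$

**Theorem 3 (Achievability).** If $1\le t\le d^2$ and $\binom{t-1+d^2}{d^2}\le4^k$, then
$$\gamma_1(d,k)\ge\frac{\sqrt t}{20d},\qquad\gamma_2(d,k)\ge\frac{\sqrt t}{80d}.$$
For $\kappa\le1$, some $t\ge c(k+1)/\ln(e/\kappa)$ satisfies these conditions.

**Corollary 1 (Memory–Exponent Tradeoff).** For $\kappa\le1$,
$$c\sqrt{\frac{\kappa}{\ln(e/\kappa)}}\ \le\ \gamma_2(d,k)\ \le\ \gamma_1(d,k)\ \le\ C\min\left\{\sqrt\kappa\,(\ln d)^{3/2},\ \kappa^{1/5}\right\}.$$
Since $\gamma_1$ and $\gamma_2$ are nondecreasing in $k$, each stays bounded away from zero as $d$ varies if and only if $k+1=\Omega(d^2)$.

## 4 Discussion

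The gap in [2] between independent and entangled measurements is governed by the memory per parameter. A dimension-free exponent requires a constant number of qubits per parameter. Beyond that point, the fraction of Hoeffding's exponent that is lost decays exponentially in the number of qubits per parameter.

For states on $b$ qubits, the threshold is of order $4^b$ qubits. With polynomially many qubits of memory, the worst-case constant $\gamma$ remains $2^{-b}$ up to factors polynomial in $b$, however long the memory stays coherent.

The tests in Theorems 1 and 3 reset their memory after each block. Keeping it coherent indefinitely therefore saves at most a constant factor in memory in Theorem 1. It improves $\gamma$ by at most a factor $O(\ln^2 d)$ in Corollary 1.

We have not determined the leading constant in Theorem 1 or the exact logarithmic factors in Corollary 1. Theorem 1 concerns only the maximally mixed null. For other nulls the natural benchmark is the exponent of [3], and the required memory depends on the spectrum. For a pure null, for example, the fidelity exponent is attained with no memory [2].

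## Appendix A Proofs

### A.1 Generic Converse Result

For a measurement $\{M_x\}$ on $m$ copies and any complex $d\times d$ matrix $g$, put
$$P_g(x)=\operatorname{tr}(M_x\,g^{\otimes m}).$$
Then $P_{d\sigma}$ is the outcome law under $\sigma$, and $P_I$ is the law under $\rho_*$. For a bounded random matrix $g$, define
$$\Gamma_m(g)=\sup\ \mathbb E\sum_x|P_g(x)|,$$
where the supremum is over $k$-qubit measurements on $m$ copies.

Fix a $k$-qubit test of $\rho_*$. Let $\nu_n$ be the null law of its transcript, conditioned on acceptance, and put
$$u_n(g)=\frac1n\sum_x\nu_n(x)\ln\frac{|P_g(x)|}{P_I(x)},\qquad\delta_n=\frac1n\ln\frac1{1-\alpha}.$$
We have $u_n(I)=0$, and $s\mapsto u_n(g(s))$ is subharmonic whenever $g(s)$ is holomorphic. For $g>0$ and large $n$, Jensen's inequality gives
$$u_n(g)\le\ln\operatorname{tr}g+\tfrac1n\ln\beta_n(g/\operatorname{Tr}g)+\delta_n.\tag{1}$$
Whenever a block length $m$ is fixed below, $n$ tends to infinity along multiples of $m$.

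**Lemma 1 (Cutting).** For every bounded random matrix $g$,
$$\mathbb E\,u_n(g)\le\tfrac1m\ln\left(4\cdot2^{4k}\,\Gamma_m(g)\right)+\delta_n.$$

*Proof.* Split the transcript into blocks $z_1,\dots,z_{n/m}$ of $m$ outcomes. Given the earlier blocks, the next one is produced by an instrument $\{\mathcal I_z\}$. Put $T_z(X)=\mathcal I_z(X\otimes(g/d)^{\otimes m})$. The number $P_g(x)$ is the trace of the composition of these maps applied to the initial state, so
$$|P_g(x)|\le\prod_i\|T_{z_i}\|_{1\to1}.$$

With $E_{ab}$ the matrix units of $\mathcal M$,
$$\|T_z\|_{1\to1}\le\sum_{a,b,a',b'}\left|\operatorname{Tr}E_{a'b'}T_z(E_{ab})\right|.$$
By polarization, each matrix unit is a combination of pure states whose coefficients have total modulus at most $2$. For pure states $\psi,\phi$, we can start the block in $\psi$ and finish by measuring $\{\phi,I-\phi\}$. This is a $k$-qubit measurement, so $\mathbb E\sum_z|\operatorname{Tr}\phi\,T_z(\psi)|\le\Gamma_m(g)$. Hence, for every history,
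$$\sum_z\mathbb E\|T_z\|_{1\to1}\le4\cdot2^{4k}\,\Gamma_m(g).$$

Let $F(x)=\exp\mathbb E\ln|P_g(x)|$. Jensen's inequality, applied to each factor, gives $F(x)\le\prod_i\mathbb E\|T_{z_i}\|_{1\to1}$. Summing from the last block backward yields
$$\sum_xF(x)\le\left(4\cdot2^{4k}\,\Gamma_m(g)\right)^{n/m}.$$
Finally, $\nu_n\le P_I/(1-\alpha)$, so
$$n\,\mathbb Eu_n(g)\le\sum_x\nu_n(x)\ln\frac{F(x)}{\nu_n(x)}+n\delta_n\le\ln\sum_xF(x)+n\delta_n.\qquad\square$$

**Lemma 2 (Subharmonic Averages).** Let $v$ be subharmonic on $|s|<2r$, with $v(0)=0$ and $v\le M$. For every $\theta$, the average of $v(ye^{i\theta})$ over $y\in[r/2,r]$ is at least $-CM$.

*Proof.* Rescale to the unit disc and take $\theta=0$. The function $M-v$ is nonnegative and superharmonic. By the Riesz decomposition, it is a nonnegative harmonic function plus a positive mixture of Green functions $G(\cdot,w)$. It suffices to show that the average of each component over $[1/4,1/2]$ is at most $C$ times its value at $0$.

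For the harmonic part, and for $|w|>3/4$, this is Harnack's inequality. For $|w|\le3/4$, the average is bounded because the logarithm is integrable, while $G(0,w)\ge\ln(4/3)$. $\square$

We use two Gaussian Hermitian matrices: the GUE matrix with $\mathbb EZ\otimes Z=\mathrm{SWAP}/d$, and its traceless part. Both satisfy $\mathbb E\|Z\|^4\le C$ and $\mathbb E\operatorname{tr}(Z-\operatorname{tr}Z)^2=1-d^{-2}$.

Let $\tilde Z$ be either matrix conditioned on $\|Z\|\le K$. For a large enough absolute constant $K$, this event has probability at least $1/2$. Using $\operatorname{tr}|X|\ge\operatorname{tr}X^2/\|X\|$, we also have
$$\mathbb E\left(\operatorname{tr}|\tilde Z-\operatorname{tr}\tilde Z|\right)^2\ge c.\tag{2}$$

**Lemma 3 (Generic Converse).** Let $r\le1/(4K)$ and $A\ge0$. Suppose that $\Gamma_m(I+s\tilde Z)\le e^A$ for all complex $s$ with $|s|\le2r$. If $E(\sigma)\ge\gamma\|\rho_*-\sigma\|_1^2$ for all $\sigma$, then
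$$\gamma\le C\,\frac{k+1+A}{mr^2}.$$

*Proof.* The function $v_n(s)=\mathbb Eu_n(I+s\tilde Z)$ is subharmonic and vanishes at $0$. By Lemmas 1 and 2, its average over $[r/2,r]$ is at least $-C(k+1+A)/m-C\delta_n$.

For $s$ in this interval, the state $\sigma\propto I+s\tilde Z$ satisfies
$$\|\sigma-\rho_*\|_1\ge\tfrac r4\operatorname{tr}|\tilde Z-\operatorname{tr}\tilde Z|.$$
The law of $\tilde Z$ is symmetric, so $\mathbb E\ln\operatorname{tr}(I+s\tilde Z)\le0$. By (1), (2) and Fatou's lemma, the same average has limit superior at most $-c\gamma r^2$. $\square$

### A.2 Schur–Weyl Duality

Write $\mathcal H^{\otimes t}=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{f_\lambda}$, where $\lambda$ runs over partitions of $t$ with at most $d$ rows. Let $\pi_\lambda$ be the representation on $V_\lambda$, let $d_\lambda=\dim V_\lambda$, and let $\Pi_\lambda$ be the projector onto the $\lambda$ summand. Under $\rho_*$, the label $\lambda$ has probability $f_\lambda d_\lambda/d^t$. The Cauchy identity gives
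$$\sum_\lambda d_\lambda^2=\binom{t+d^2-1}{t}.\tag{3}$$

The decomposition $V_\mu\otimes\mathcal H=\bigoplus_{\lambda=\mu+\square}V_\lambda$ can be measured as each copy arrives, keeping only $V_\lambda$ in memory [15, 16]. After $t$ copies of $\sigma$, the unnormalized state with final label $\lambda$ is $f_\lambda\pi_\lambda(\sigma)$. Only labels with at most $t-1$ boxes are stored between steps. By (3), measuring $\lambda$ and then applying any POVM on $V_\lambda$ is therefore a $k$-qubit measurement whenever
$$\binom{t-1+d^2}{d^2}\le4^k.\tag{4}$$

### A.3 Proof of Theorem 1

Put $N=d(d-1)/2$.

**Lemma 4 (Unitary Inputs).** For Haar-distributed $U$, we have $\Gamma_m(U)\le(d^2/m)^{N/4}$.

*Proof.* Take any POVM and put $\tau_x=M_x/\operatorname{Tr}M_x$. Then $P_U(x)=P_I(x)\operatorname{Tr}\tau_xU^{\otimes m}$, and the $\tau_x$ average to $\rho_*^{\otimes m}$ under $P_I$. Schur orthogonality gives
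$$\mathbb E|\operatorname{Tr}\tau_xU^{\otimes m}|^2\le\sum_\lambda\frac{\operatorname{Tr}\tau_x\Pi_\lambda}{d_\lambda}.$$
Two applications of Jensen's inequality now yield $\Gamma_m(U)\le(\mathbb E\,d_\lambda^{-2})^{1/4}$, where $\lambda$ has its null law.

Let $l_i=\lambda_i+d-i$, so that $\sum_il_i=m+N$. The Frobenius and Weyl dimension formulas give $f_\lambda/d_\lambda=m!\prod_{i<d}i!\,/\prod_il_i!$. By the multinomial theorem,
$$\mathbb E\,d_\lambda^{-2}=d^{-m}\sum_\lambda\frac{f_\lambda}{d_\lambda}\le\frac{m!\,d^N}{(m+N)!}\prod_{i<d}i!\le\left(\frac{d^2}m\right)^N.\qquad\square$$

**Converse.** Suppose that $E(\sigma)\ge(1-\eta)D(\rho_*\|\sigma)$ for all $\sigma$. Write a Haar unitary as $e^{iH}$, with the spectrum of $H$ in $(-\pi,\pi]$. For fixed $H$, define
$$v_n(s)=u_n(e^{sH})-(\operatorname{Re}s)\operatorname{tr}H.$$
This function is subharmonic and vanishes at $0$.

In an eigenbasis of $H$, each $P_{e^{sH}}(x)$ is a nonnegative combination of exponentials $e^{sh}$ with $h$ real. Hence $v_n(s)\le v_n(\operatorname{Re}s)$, and $v_n$ is convex on the real line. On the disc $|s|\le2$ it follows that
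$$v_n\le B_n(H):=\max\{v_n(2),v_n(-2)\}.$$

For $s=\pm2$ and $\sigma\propto e^{sH}$,
$$D(\rho_*\|\sigma)=\ln\operatorname{tr}e^{sH}-s\operatorname{tr}H\le4\pi.$$
By (1), $B_n(H)\le4\pi+\delta_n$ and $\limsup_nB_n(H)\le4\pi\eta$. Let $y$ be uniform on $[1/2,1]$ and independent of $H$. Lemma 2, applied along the imaginary axis, and Fatou's lemma give
$$\liminf_n\ \mathbb E\,u_n(e^{iyH})\ge-C\eta.\tag{5}$$

We next compare $e^{iyH}$ with a Haar unitary. The Haar eigenangle density is proportional to $\prod_{i<j}\sin^2((\theta_i-\theta_j)/2)$, and $\sin(ya)\ge y\sin a$ for $a\in[0,\pi]$. For fixed $y$, the density of $e^{iyH}$ with respect to Haar measure is therefore at most $y^{-d-2N}\le2^{d^2}$.

Combining (5) with Lemmas 1 and 4 gives
$$-C\eta m\le(4k+2+d^2)\ln2-\tfrac N4\ln(m/d^2).$$
Taking $m=\lceil d^2/\eta\rceil$, we obtain
$$k\ge\frac{d(d-1)}{32}\log_2\frac1\eta-Cd^2.$$
This proves the lower bound when $\eta$ is below an absolute constant $\eta_0$.

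For $\eta_0\le\eta\le1/2$, Pinsker's inequality gives $E(\sigma)\ge\frac14\|\rho_*-\sigma\|_1^2$. The bound $\gamma\le C\kappa^{1/5}$, proved in Section A.4, then gives $k+1\ge cd^2$, which suffices in this range.

**Achievability.** Take blocks of $t=\lceil4d^2/\eta^2\rceil$ copies. By Carathéodory's theorem, there is a finitely supported law $w$ on unitaries that reproduces the Haar averages of $U\otimes\bar U$ and of $\pi_\lambda(U)\otimes\overline{\pi_\lambda(U)}$ for every partition $\lambda$ of $t$.

After measuring $\lambda$, apply Keyl's POVM
$$\left\{w(U)\,d_\lambda\,\pi_\lambda(U)|\phi_\lambda\rangle\langle\phi_\lambda|\pi_\lambda(U)^\dagger\right\},$$
where $\phi_\lambda$ is the highest weight vector. Under the null, $U$ has law $w$ and is independent of $\lambda$. With $\Delta_i$ the $i$th leading principal minor and $\lambda_{d+1}=0$, the likelihood ratio is [4]
$$\frac{P_{d\sigma}(\lambda,U)}{P_I(\lambda,U)}=\prod_{i=1}^d\Delta_i(d\,U^\dagger\sigma U)^{\lambda_i-\lambda_{i+1}}.$$

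The inequality $\ln\det X\le\operatorname{Tr}(X-I)$ shows that $\mathbb E\ln\Delta_i(d\,U^\dagger\sigma U)\le0$ for every $i$. Keeping only the term $i=d$ gives
$$D(P_I\|P_{d\sigma})\ge-\mathbb E\lambda_d\cdot\ln\det(d\sigma)=d\,\mathbb E\lambda_d\cdot D(\rho_*\|\sigma).$$
Under $\rho_*$, every row satisfies $|\mathbb E\lambda_i-t/d|\le2\sqrt t$ [20]. Thus $d\,\mathbb E\lambda_d\ge(1-\eta)t$.

The blocks give i.i.d. outcomes in a finite alphabet. Hoeffding's classical test [1] has vanishing type I error and exponent $D(P_I\|P_{d\sigma})$ per block, so $E(\sigma)\ge(1-\eta)D(\rho_*\|\sigma)$. Condition (4) holds for some $k\le d^2\log_2(1/\eta)+Cd^2$. $\square$

### A.4 Proof of Theorem 2: The Bound $\kappa^{1/5}$

Let $Z$ be the GUE matrix. We first show that every POVM on $j\le d^2$ copies satisfies
$$\mathbb E\sum_x|\operatorname{tr}M_xZ^{\otimes j}|\le\left(4j^{1/4}/\sqrt d\right)^j.\tag{6}$$

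By Wick's formula, $\Omega=\mathbb EZ^{\otimes2j}$ is $d^{-j}$ times the sum of the fixed-point-free involutions in $S_{2j}$. There are at most $2^jj!$ of these. Their centralizer has order $2^jj!$, so every irreducible character has modulus at most $(2^jj!)^{1/2}$ on them. On the isotypic component $\nu$, the operator $\Omega$ is therefore a scalar of modulus at most $d^{-j}(2^jj!)^{3/2}/f_\nu$.

The projectors $\Pi_\nu$ and $\Pi_\lambda\otimes\Pi_\mu$ commute. If their product is nonzero, restriction to $S_j\times S_j$ gives $f_\nu\ge f_\lambda f_\mu$. Hence
$$\Omega\le d^{-j}(2^jj!)^{3/2}\,F\otimes F,\qquad F=\sum_\lambda\Pi_\lambda/f_\lambda.$$
With $\tau_x=M_x/\operatorname{Tr}M_x$, the left side of (6) is at most
$$\sum_xP_I(x)\left(\operatorname{Tr}(\tau_x\otimes\tau_x)\Omega\right)^{1/2}\le d^{-j/2}(2^jj!)^{3/4}\operatorname{tr}F.$$
There are at most $2^j$ partitions of $j$. By Cauchy–Schwarz and (3),
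$$\operatorname{tr}F=d^{-j}\sum_\lambda d_\lambda\le d^{-j}\left(\frac{2^j(2d^2)^j}{j!}\right)^{1/2}=\frac{2^j}{\sqrt{j!}}.$$
This proves (6).

Now let $m\le d^2$ and expand $(I+sZ)^{\otimes m}$ over subsets of the copies. Normalized partial traces of a POVM again form a POVM, so (6) applies to every term. Conditioning on $\|Z\|\le K$ costs at most a factor $2$, and therefore
$$\Gamma_m(I+s\tilde Z)\le2\left(1+4|s|(m/d^2)^{1/4}\right)^m.$$
Lemma 3 with $r=1/(4K)$ gives
$$\gamma\le C\left(\frac{k+1}m+\left(\frac m{d^2}\right)^{1/4}\right).$$
Take $m=\lceil\kappa^{4/5}d^2\rceil$. $\square$

### A.5 Proof of Theorem 2: The Bound $\sqrt\kappa\,(\ln d)^{3/2}$

The previous argument used the memory constraint only between blocks. We now use it at every step inside a block. Set
$$L=1+\ln d,\qquad\ell=d^6,\qquad m=d^{40}.$$
For an operator $X$ and a state $\varphi$, write
$$\|X\|_{(q)}=(\operatorname{tr}|X|^q)^{1/q},\qquad\|X\|_\varphi=(\operatorname{Tr}\varphi X^\dagger X)^{1/2}.$$

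Let $W_a$, $a\in\mathbb Z_d^2$, be the Weyl unitaries, and put
$$G=\mathrm{SWAP}-\frac Id=\frac1d\sum_{a\ne0}W_a\otimes W_a^\dagger.$$
Both partial traces of $G$ vanish, and $\|G\|\le2$. In this section $Z$ is the traceless GUE matrix, so $\mathbb EZ\otimes Z=G/d$.

#### Two moment inequalities

Ricard and Xu [21] proved that, for $q\ge2$ and a trace-preserving conditional expectation $\mathcal E$,
$$\|X\|_{(q)}^2\le\|\mathcal EX\|_{(q)}^2+(q-1)\|X-\mathcal EX\|_{(q)}^2.$$
Suppose that each $X_i$ has zero partial trace over some site on which $X_1,\dots,X_{i-1}$ act trivially. Iterating their inequality gives
$$\Big\|\sum_iX_i\Big\|_{(q)}^2\le q\sum_i\|X_i\|_{(q)}^2.\tag{7}$$

**Lemma 5.** Let $u$ and $v$ range over disjoint sets of sites, and let $|a_{uv}|\le h_{uv}$. Let $h_*$ be the largest Euclidean norm of a row or column of the matrix $h$. For even $q\ge2$,
$$\Big\|\sum a_{uv}G_{uv}\Big\|_{(q)}\le C\left(\sqrt q\,\|h\|_{\rm HS}+\frac qd\|h\|+q^{3/2}h_*+q^2d\max h_{uv}\right).$$

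*Proof.* Expand the $q$th power of the left side in Weyl operators. A product of Weyl operators has normalized trace of modulus one if its labels sum to zero at every site, and trace zero otherwise. Products of characters of independent uniform variables $\xi_u\in\mathbb Z_d^2$ obey the same rule, without phases. The left side is therefore at most the $L^q$ norm of $\sum f_{uv}(\xi_u,\xi_v)$, where
$$f_{uv}=h_{uv}\left(d\,\mathbf 1\{\xi_u=\xi_v\}-1/d\right).$$

These kernels have mean zero in each argument. For such decoupled sums, Giné, Latała and Zinn [22] bound the $L^q$ norm by $C(q^{1/2}A_1+qA_2+q^{3/2}A_3+q^2A_4)$, where:

- $A_1^2=\sum\mathbb Ef_{uv}^2$;
- $A_2$ is the norm of $(f_{uv})$ as an operator between the direct sums of the $L^2$ spaces;
- $A_3^2$ is the largest row or column sum of second moments, with the shared variable held fixed;
- $A_4=\max\|f_{uv}\|_\infty$.

Here these quantities are at most $\|h\|_{\rm HS}$, $\|h\|/d$, $h_*$ and $d\max h_{uv}$, respectively. $\square$

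#### The memory constraint

Fix a $k$-qubit measurement on $m$ copies. Refining its outcomes can only increase $\sum_x|P_g(x)|$, so we assume single Kraus operators. With $\tau_x=M_x/\operatorname{Tr}M_x$, define the two-replica state
$$\Xi=\sum_xP_I(x)\,\tau_x\otimes\tau_x$$
on the sites $1,\dots,m,1',\dots,m'$. A **half-system** is a set $\{1,\dots,b\}\cup\{(b+1)',\dots,m'\}$ with $0\le b\le m$, or the complement of such a set.

**Lemma 6.** If $F\ge0$ acts on a half-system, then $\operatorname{Tr}\Xi F\le4\cdot2^{k/2}\|F\|_{(4)}$.

*Proof.* The two replicas are symmetric, so consider a half-system of the first kind. Let $A=\{1,\dots,b\}$, let $B$ be the remaining copies, and let $y$ be the first $b$ outcomes of $x\sim P_I$.

The POVM element $M_y$ has the form $V^\dagger V$ with $V$ mapping into the memory, so its rank is at most $2^k$. The elements $M_x$ with prefix $y$ sum to $M_y\otimes I$. With $\tau_y=M_y/\operatorname{Tr}M_y$, it follows that
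$$\mathbb E[\tau_x^A\mid y]=\tau_y,\qquad\mathbb E[\tau_x^B\mid y]=\rho_*^{\otimes(m-b)},\qquad\mathbb E\tau_y=\rho_*^{\otimes b}.$$
Put $\Lambda_x=\operatorname{Tr}\tau_y^{-1}\tau_x^A$, with the inverse taken on the support. Then $\tau_x^A\le\Lambda_x\tau_y$ and $\mathbb E\Lambda_x\le2^k$.

For a projector $\Pi$ on the half-system, splitting according to whether $\Lambda_x>a$ gives
$$\operatorname{Tr}\Xi\Pi\le\inf_{a>0}\left(2^k/a+a\operatorname{tr}\Pi\right)=2\sqrt{2^k\operatorname{tr}\Pi}.$$
Apply this to $\Pi=\mathbf 1\{F>t\}$, for which $\operatorname{tr}\Pi\le\min\{1,\|F\|_{(4)}^4/t^4\}$, and integrate over $t>0$. $\square$

**Lemma 7.** Assign a number $z_u$ of modulus one to each of the $2m$ sites, and let $R=\sum_{\{u,v\}}z_uz_vG_{uv}$, summed over unordered pairs of distinct sites. For $1\le j\le d^2$ and $T=k+1+jL$,
$$\|R^j\|_\Xi\le\left(CmL\sqrt T\right)^j.$$

*Proof.* Put $a_i=\|R^i\|_\Xi$. For $0\le i<j$, define the state
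$$\varphi=\frac{R^i\,\Xi\,(R^i)^\dagger+m^{2i}\,\Xi}{a_i^2+m^{2i}}.$$
Then $a_{i+1}\le(a_i+m^i)\|R\|_\varphi$. By induction from $a_0=1$, it suffices to prove
$$\|R\|_\varphi\le CmL\sqrt T.\tag{8}$$

*Step 1: a version of Lemma 6 for $\varphi$.* Fix a half-system $S$. Separating the pairs inside $S$, inside $S^c$, and across, we have
$$R=R_S+R_{S^c}+\frac1d\sum_{a\ne0}\Big(\sum_{u\in S}z_uW_a^{(u)}\Big)\otimes\Big(\sum_{v\notin S}z_vW_a^{(v)\dagger}\Big).$$
By (7), each bracket has $(q)$-norm at most $\sqrt{qm}$. Applying (7) twice gives $\|R_S\|_{(q)},\|R_{S^c}\|_{(q)}\le2qm$.

Thus $R/m$ is a sum of $d^2+1$ tensor products whose factors have $(q)$-norm at most $2q$ for all $q\ge2$. By Hölder's inequality, $(R/m)^i$ is a sum of $(d^2+1)^i$ products $U\otimes V$ with $\|U\|_{(32)},\|V\|_{(32)}\le(64j)^i$.

For $F\ge0$ on $S$, Cauchy–Schwarz, Lemma 6 and Hölder's inequality give
$$\begin{aligned}\|F^{1/2}(U\otimes V)\|_\Xi^2&\le\|U^\dagger FU\|_\Xi\,\|V^\dagger V\|_\Xi\\&\le4\cdot2^{k/2}\|U^\dagger FU\|_{(8)}\|V^\dagger V\|_{(8)}\\&\le4\cdot2^{k/2}(64j)^{4i}\|F\|_{(16)}.\end{aligned}$$
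Summing with the triangle inequality yields $\operatorname{Tr}\varphi F\le e^{CT}\|F\|_{(16)}$.

Now take $F=|X|^{2\lceil T\rceil}$ and use Jensen's inequality. For every operator $X$ on a half-system,
$$\|X\|_\varphi\le C\|X\|_{(q)},\qquad q:=32\lceil T\rceil\le Cd^2L.\tag{9}$$

*Step 2: decomposition over cuts.* For $1\le b<m$, put
$$H_b=\sum_{u\le b<v}\frac{z_uz_{v'}}{v-u}\,G_{uv'},$$
and define $H_b'$ by exchanging the replicas. Each of these operators acts on a half-system. A pair $u<v$ crosses exactly $v-u$ cuts, so
$$R=R_{\{1,\dots,m\}}+R_{\{1',\dots,m'\}}+\sum_uz_uz_{u'}G_{uu'}+\sum_b(H_b+H_b').$$
The third term has operator norm at most $2m$.

Each of the first two terms is twice the average, over a uniformly random bipartition of its sites, of the sum over crossing pairs. Lemma 5 with $h_{uv}=1$, together with (9), bounds its $\varphi$-norm by
$$C\left(m\sqrt q+qm/d+q^{3/2}\sqrt m+q^2d\right)\le Cm\sqrt{qL}.$$
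By symmetry, it remains to treat $\sum_bH_b$.

*Step 3: distant pairs.* For the part of $H_b$ with $v-u>\ell$, take $h_{uv}=\mathbf 1\{v-u>\ell\}/(v-u)$. Then
$$\|h\|_{\rm HS}^2\le CL,\qquad h_*\le\ell^{-1/2},\qquad\max h_{uv}\le1/\ell.$$
Hilbert's inequality gives $\|h\|\le\pi$. By Lemma 5 and (9), this part has $\varphi$-norm at most $C\sqrt{qL}$ for each $b$.

*Step 4: nearby pairs.* We treat the real and imaginary parts of the remaining coefficients separately. Each gives an operator
$$J_b=\sum_{b<v\le b+\ell}Y_v,\qquad Y_v=\sum_{v-\ell\le u\le b}a_{uv}G_{uv'},$$
where $a_{uv}$ is real, $|a_{uv}|\le1/(v-u)$, and all indices lie in $\{1,\dots,m\}$. Put $s_v^2=\sum_ua_{uv}^2$. Then $\sum_vs_v^2\le CL$ and $\|J_b\|\le2\ell$.

Let $p=2\lceil L\rceil$. By (7), $\|Y_v\|_{(p)}\le2\sqrt p\,s_v$. Omitting terms with $s_v=0$, define
$$Q_b=\sum_v\operatorname{tr}_{v'}\left[\Big(\frac{Y_v}{2\sqrt p\,s_v}\Big)^p\right],\qquad\Pi_b=\mathbf 1\{Q_b\le\ell^3\}.$$
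These operators act on the unprimed sites in $(b-\ell,b]$. Since $\operatorname{tr}Q_b\le\ell$, we have $\operatorname{tr}(I-\Pi_b)\le\ell^{-2}$.

Averaging over Weyl conjugations shows that $X\le d^2\operatorname{tr}_{v'}X\otimes I$ for every $X\ge0$. Hence
$$\Pi_bY_v^p\,\Pi_b\le d^2\ell^3(2\sqrt p\,s_v)^p\,I,$$
and Jensen's inequality gives $\|Y_v\Pi_b\|\le C\sqrt L\,s_v$.

Each $Y_v\Pi_b$ has zero partial trace over $v'$, so (7) gives $\|J_b\Pi_b\|_{(q)}\le CL\sqrt q$. By (9) and Cauchy–Schwarz,
$$\sum_b\|J_b\|_\varphi\le CmL\sqrt q+2\ell\sqrt{m\operatorname{Tr}\varphi\,\Theta},\qquad\Theta=\sum_b(I-\Pi_b).$$

To bound $\Theta$, group the cuts by their residue modulo $\ell$. Within a group, the projectors act on disjoint sites. Centering them and applying (7) gives
$$\|\Theta\|_{(q)}\le m\ell^{-2}+\ell\sqrt{qm}\le Cm\ell^{-2},$$
where we used $q\ell^6\le Cm$. The operator $\Theta$ acts on a half-system, so (9) gives $\operatorname{Tr}\varphi\,\Theta\le Cm\ell^{-2}$.

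Thus $\sum_b\|J_b\|_\varphi\le CmL\sqrt q$. Together with Steps 2 and 3, this proves (8). $\square$

#### Conclusion

Write $(I+sZ)^{\otimes m}=\sum_js^je_j(Z)$, and put
$$w_j=\mathbb E\sum_xP_I(x)\left(\operatorname{Tr}\tau_xe_j(Z)\right)^2=\operatorname{Tr}\Xi\,\Omega_j,\qquad\Omega_j=\mathbb E\,e_j(Z)\otimes e_j(Z).$$
By Wick's formula, $d^j\Omega_j$ is the sum of $\prod G_{uv}$ over all matchings with $j$ edges that cover $j$ sites in each replica.

We express this sum through the operator $R$ of Lemma 7. Let $\zeta_u=e^{i\theta_u}$ be independent, with $\theta_u$ of density $(1+\cos\theta)/2\pi$. Then $\mathbb E\zeta_u=1/2$ and $\mathbb E\zeta_u^a=0$ for integers $a\ge2$. Let $\omega$ be an independent uniform phase. Take $z_u=\omega\zeta_u$ on the first replica and $z_u=\bar\omega\zeta_u$ on the second.

In $\mathbb ER^j$, every term that repeats a site vanishes. So does every term with unequal numbers of sites in the two replicas. Hence $\mathbb ER^j=j!\,(d/4)^j\,\Omega_j$, and Lemma 7 gives
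$$w_j\le\left(\frac{CmL^{3/2}\sqrt{k+1+j}}{dj}\right)^j,\qquad1\le j\le d^2.$$

Choose $r$ so that
$$mr^2=c_0\,d\sqrt{k+1}/L^{3/2},$$
with $c_0$ a sufficiently small absolute constant. For $|s|\le2r$ and $1\le j\le d^2$,
$$|s|^{2j}w_j\le4^{-j}\left(1+\frac{k+1}j\right)^j\le4^{-j}e^{k+1}.$$

For $j>d^2$ we need no memory constraint. Since $\operatorname{tr}\tilde Z=0$, the summands of $e_j(\tilde Z)$ are orthogonal. Using $mr^2\le c_0d^2$, we obtain
$$|s|^j\sum_x|\operatorname{tr}M_xe_j(\tilde Z)|\le|s|^j\|e_j(\tilde Z)\|_{(2)}\le\left(\frac{4eK^2mr^2}j\right)^{j/2}\le2^{-j}.$$

Summing over $j$, with a factor $2$ for the conditioning, gives $\Gamma_m(I+s\tilde Z)\le Ce^{k+1}$ for $|s|\le2r$. Lemma 3 now yields
$$\gamma\le C\,\frac{k+1}{mr^2}\le C\sqrt\kappa\,L^{3/2}.\qquad\square$$

### A.6 Proof of Theorem 3

On a block of $t$ copies, measure $\lambda$ and let $r$ be its number of rows. By the RSK correspondence, $r$ has the law of the longest strictly decreasing subsequence of an i.i.d. word. Breaking ties at random bounds it by the same statistic of a uniform permutation, whose mean is at most $2\sqrt t$ [23]. Thus $\mathbb Er\le2\sqrt t$ for every state.

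Let $\mu_r$ be the law of a standard complex Gaussian $d\times r$ matrix $X$. By Schur's lemma,
$$\int\pi_\lambda(XX^\dagger)\,\mu_r(dX)=c_\lambda I$$
for some $c_\lambda>0$. Apply the POVM $c_\lambda^{-1}\pi_\lambda(XX^\dagger)\,\mu_r(dX)$ on $V_\lambda$, and output $Y=XX^\dagger-rI$. By (4), this is a $k$-qubit measurement. The idea of matching the auxiliary dimension to the number of rows is from [18].

For Hermitian $B$ with $\|B\|\le1/2$, the measure $\det(I-B)^re^{\operatorname{Tr}BXX^\dagger}\mu_r(dX)$ is the law of $(I-B)^{-1/2}X$. Therefore
$$\mathbb E_\sigma\left[\det(I-B)^re^{\operatorname{Tr}BXX^\dagger}\right]=\sum_\lambda f_\lambda\operatorname{Tr}\pi_\lambda\!\left(\sigma(I-B)^{-1}\right)=\left(\operatorname{Tr}\sigma(I-B)^{-1}\right)^t.$$
It follows that $Y$ has finite variance, and differentiating at $B=0$ gives $\mathbb E_\sigma Y=t\sigma$.

The inequalities $\ln(I-B)\ge-B-B^2$ and $(I-B)^{-1}\le I+B+2B^2$ also give
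$$\mathbb E_\sigma\exp\left(\operatorname{Tr}B(Y-t\sigma)-(rd+2t)\|B\|^2\right)\le1.\tag{10}$$

Use $N=\lfloor n/t\rfloor$ blocks and put $\hat\sigma=\sum_iY_i/(Nt)$. Call the run *regular* if $\sum_ir_i\le3N\sqrt t$. On a regular run, $\sum_i(r_id+2t)\le5Nd\sqrt t$, because $t\le d^2$.

Let $O$ be Hermitian with $\|O\|\le1$, and let $0<\delta\le2$. Apply (10) to every block with $B=\delta\sqrt t\,O/(10d)$. Markov's inequality gives
$$\Pr_\sigma\left[\text{regular and }\operatorname{Tr}O(\hat\sigma-\sigma)\ge\delta\right]\le\exp\left(-Nt\,\frac{\delta^2\sqrt t}{20d}\right).\tag{11}$$

**One sample.** Accept if the run is regular and $\|\hat\sigma-\rho\|_1\le n^{-1/4}$. The type I error tends to zero by Chebyshev's inequality. For $O=\operatorname{sign}(\rho-\sigma)$, acceptance implies
$$\operatorname{Tr}O(\hat\sigma-\sigma)\ge\|\rho-\sigma\|_1-n^{-1/4}.$$
Thus (11) gives $\gamma_1\ge\sqrt t/(20d)$.

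**Two samples.** Process the samples one after the other. Accept if both runs are regular and $\|\hat\sigma-\hat\rho\|_1\le n^{-1/4}$. The type I error again tends to zero. Acceptance forces at least one of $\operatorname{Tr}O(\hat\sigma-\sigma)$ and $-\operatorname{Tr}O(\hat\rho-\rho)$ to be at least $(\|\rho-\sigma\|_1-n^{-1/4})/2$. A union bound with (11) gives $\gamma_2\ge\sqrt t/(80d)$.

Finally, $\binom{i+d^2}{d^2}\le(2ed^2/i)^i$ for $1\le i\le d^2$. For a small enough absolute constant $c$, condition (4) therefore holds with $t=1+\lfloor c(k+1)/\ln(e/\kappa)\rfloor$. $\square$
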